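# Optimal CMI Generalization Bounds for Arbitrarily Dependent Membership Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional mutual information (CMI) bounds usually give each of $N$ training samples an independent membership bit. Wen et al. (2025) proposed a meta-learning supersample in which only $n+m$ bits select $nm$ samples. We ask what CMI can certify when the membership variables are dependent, and answer the question for every joint law. Any learner can be replaced by a mixture of randomized-response learners that retains a third of its generalization gap and has at most three times its CMI, under all laws simultaneously. This determines the best possible bound, and its fast-rate form, up to universal constants. For linear codes we also obtain the exact leading term: it is the fraction of the sample that can be memorized within the information budget $\kappa$, with a remainder of $O(\sqrt{\kappa/N})$. For the $n+m$ bits, the optimal within-task bound is therefore $\kappa/((n+m)\log2)+O(\sqrt{\kappa/(nm)})$, and neither term can be removed. On new tasks, the order of the optimal bound depends only on the law of the task bits.

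## 1 Introduction

Meta-learning uses $m$ samples from each of $n$ related tasks to prepare a learner for tasks it has not seen (Baxter, 2000). A meta-learner can overfit both the tasks and the samples within them. CMI bounds (Steinke and Zakynthinou, 2020) measure overfitting by hiding the training set in a larger supersample and asking how much the output reveals about the membership variables that selected it.

Earlier CMI analyses of meta-learning use an independent bit for every task and every sample. Wen et al. (2025) introduce a more economical construction, with $n$ task bits and $m$ sample bits shared by all tasks. Their random-subset CMI theorem, applied to the full dataset, bounds the gap by $\sqrt{2\kappa/(nm)}$ when the CMI is $\kappa$. This statement cannot hold. Since $\kappa\le(n+m)\log2$, it would force every algorithm to generalize, including one that stores its training set. The proof treats $nm$ functions of $n+m$ bits as independent, an issue that does not arise in their samplewise case. The construction itself is legitimate, and it raises a question:

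> *For a given joint law of the membership variables, what is the best generalization bound that their CMI supports?*

The usual argument fixes the supersample and relies on concentration of the membership bits. With dependent bits, this discards a useful source of randomness, namely the unselected samples. We instead reveal the supersample one row at a time and compare the true membership vector with a second draw from its posterior. Table 1 compares the resulting bounds with earlier ones. Our contributions are the following.

- We show that randomized response is the worst case, up to constants, for all membership laws at once. This gives a formula for the optimal bound that assumes no symmetry of the law or the learner.
- For linear codes, we identify the exact leading term and show that only the ranks of sets of coordinates matter. The same formula fails by a polynomial factor for nonlinear laws.
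- We show that samplewise information bounds the gap linearly, up to a vanishing term, whenever the membership bits are unbiased and have total entropy $o(N)$.
- For every joint law of task and sample bits, we determine the optimal within-task and meta-generalization bounds up to constants.

| Membership variables | Reference | Bound at CMI $\kappa$ |
|---|---|---|
| Independent bits | Steinke and Zakynthinou (2020) | $\sqrt{2\kappa/N}$ |
| $n+m$ bits, single-task environment | The same, applied to rows or columns | $\sqrt{2\kappa/\max\{n,m\}}$ |
| $n+m$ bits | Wen et al. (2025) | $\sqrt{2\kappa/(nm)}$ (invalid) |
| Any law $\pi$ | **Theorem 5** | $\Theta(\Gamma_\pi(\kappa))$ |
| Any linear code | **Theorem 6** | $M_\pi(\kappa)+O(\sqrt{\kappa/N})$ |
| $n+m$ bits, within-task gap | **Theorem 10** | $\frac{\kappa}{(n+m)\log2}+O\big(\sqrt{\kappa/(nm)}\big)$ |
| Any law with task marginal $\tilde\pi$, meta gap | **Theorem 11** | $\Theta(\Gamma_{\tilde\pi}(\kappa))$ |

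*Table 1: The last four rows come with matching lower bounds. The functions $\Gamma$ and $M$ are defined in Section 4.*

## 2 Related Work

### 2.1 Supersample Constructions

Haghifam et al. (2020) extend the CMI framework to several candidates per sample and to subsets of the selectors. Rezazadeh et al. (2021) and Hellström and Durisi (2022) extend it to meta-learning. All of these works use independent selectors. Leave-one-out CMI (Haghifam et al., 2022) and the partitioned leave-$m$-out framework of Lu et al. (2026) draw uniformly random subsets from common pools, and are complementary to our setting. To our knowledge, optimal bounds for general dependent selectors have not been studied.

### 2.2 Information-theoretic Tools

The closest technical precedent is Haussler and Opper (1997). They bound the information in conditionally i.i.d. observations by Laplace transforms of pairwise divergences, and our cost functional has their form. Our observations have arbitrary dependence induced by the learner.

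Sequential conditioning follows Marton (1986). Posterior replicas are a standard Bayesian device; see Liu and Zadik (2026) for a recent use. Our rank estimate adapts the entropic proof of Chang's inequality by Impagliazzo et al. (2014). Randomized response plays an analogous extremal role in privacy composition (Kairouz et al., 2015).

## 3 Preliminaries

**Basic Notations.** All spaces are standard Borel, logarithms are natural, and losses lie in $[0,1]$. We write $D$ for KL divergence, $\mathrm{TV}$ for total variation, $h_b$ for binary entropy, and $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For $x\in\mathbb R^N$, let $\bar x$ be its average and $x^2$ its coordinatewise square. The symbol $\asymp$ hides universal constants.

**CMI-based Framework.** A learning problem $\mathcal A$ consists of a distribution $\mu$, a randomized learner mapping $Z\sim\mu^{\otimes N}$ to $W$, and a loss $\ell$. Its expected risks and generalization gap are
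$$R=\mathbb E\int\ell(W,z)\,\mu(dz),\qquad \hat R=\frac1N\sum_{t=1}^N\mathbb E\,\ell(W,Z_t),\qquad \mathrm{gen}=R-\hat R .$$

A *mask* is a random vector $S\in A^N$, where $A$ is finite. Its law $\pi$ is arbitrary. The supersample $\tilde Z=(\tilde Z_{t,a})_{t\in[N],a\in A}$ is i.i.d. from $\mu$ and independent of $S$. The learner is trained on $Z_t=\tilde Z_{t,S_t}$, so the law of $(Z,W)$ does not depend on $\pi$. Define
$$\mathrm{CMI}_\pi(\mathcal A)=I(W;S\mid\tilde Z),\qquad \Phi_\pi(\kappa)=\sup\{|\mathrm{gen}(\mathcal A)|:\mathrm{CMI}_\pi(\mathcal A)\le\kappa\}.$$
Thus $\Phi_\pi$ is the best bound that the mask supports. For fast rates, let $\Phi_\pi(\kappa,r)$ be the supremum of $\mathrm{gen}$ subject to $\mathrm{CMI}_\pi\le\kappa$ and $R\le r$.

**Meta-learning.** Draw i.i.d. tasks $\tau_{i,a}$ for $i\in[n]$ and $a\in\{0,1\}$. From each, draw i.i.d. samples $\tilde Z^{i,a}_{j,b}$ for $j\in[m]$ and $b\in\{0,1\}$. The task bits $\tilde S_i$ and sample bits $S_{ij}$ have any joint law and are independent of these draws. They select the tasks $\tau_i=\tau_{i,\tilde S_i}$ and the datasets $T_i=(\tilde Z^{i,\tilde S_i}_{j,S_{ij}})_{j\le m}$. Wen et al. (2025) take $S_{ij}=S_j$, with all $n+m$ bits independent and uniform.

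A meta-learner maps $(T_1,\dots,T_n)$ to $U$. A common base learner maps $(U,T_i)$ to $W_i$, using fresh randomness. Let $L_\tau(u,w)$ be the mean of $\ell(u,w,\cdot)$ on task $\tau$, and let $\hat R$ be the expected loss averaged over the $nm$ training samples. The within-task gap and the meta-generalization gap are
$$\mathrm{gen}_{\rm in}=\frac1n\sum_i\mathbb E\,L_{\tau_i}(U,W_i)-\hat R,\qquad \mathrm{gen}_{\rm meta}=\mathbb E\,L_\tau(U,W)-\hat R,$$
where $\tau$ is a fresh task and $W$ is adapted on $m$ fresh samples from it.

## 4 Information-theoretic Generalization Bounds for Dependent Masks

We first treat arbitrary masks, then sharpen the answer for linear masks, and finally consider samplewise information. Proofs appear in the appendices.

### 4.1 Generalization Bounds with Arbitrary Masks

The benchmark is the bound for independent bits.

**Lemma 1** (Steinke and Zakynthinou, 2020). *If $\pi$ is uniform on $\{0,1\}^N$, then $\Phi_\pi(\kappa)\le\sqrt{2\kappa/N}$.*

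For general masks, the square root is replaced by the following function.

**Definition 2.** For independent $S,S^\circ\sim\pi$ and $w\in[0,\infty)^N$, let
$$F_\pi(w)=-\mathbb E_S\log\mathbb E_{S^\circ}\exp\Big(-\sum_tw_t\mathbf 1\{S_t\ne S^\circ_t\}\Big),$$
$$\Gamma_\pi(\kappa)=\sup\big\{\mathbb E\bar X:\ X\text{ is a random vector in }[0,1]^N,\ \mathbb EF_\pi(X^2)\le\kappa\big\}.$$

The function $\Gamma_\pi$ is nonnegative and nondecreasing, and it is concave because one can mix choices of $X$. Hence $\Gamma_\pi(\lambda\kappa)\le\lambda\Gamma_\pi(\kappa)$ for $\lambda\ge1$. One can read $F_\pi(x^2)$ as the information cost of overfitting each sample $t$ by about $x_t$, as the following learner does.

**Definition 3** (Randomized response). In the problem $\mathrm{RR}(X)$, the distribution $\mu$ is uniform on $[K]$, where $K\ge20N$. The learner draws $X$ independently of the data and sets
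$$b(z)=\max\{X_t/\sqrt2:\ Z_t=z\},\qquad \max\emptyset=0 .$$
It outputs $X$ together with independent signs $\sigma(z)\in\{\pm1\}$ of mean $b(z)$, for $z\in[K]$. The loss at $z$ is $(1-\sigma(z))/2$.

**Theorem 4** (Reduction). *For every learning problem $\mathcal A$ there is a random $X\in[0,1]^N$ such that*
$$\mathrm{gen}(\mathrm{RR}(X))\ge\tfrac13|\mathrm{gen}(\mathcal A)|$$
*and, simultaneously for all mask laws $\pi$,*
$$\mathrm{CMI}_\pi(\mathrm{RR}(X))\le\mathbb EF_\pi(X^2)\le3\,\mathrm{CMI}_\pi(\mathcal A).$$

A learner might try to hide its overfitting by correlating its errors in a way that imitates the mask. Theorem 4 shows that this gains at most a constant factor. Since $X$ does not depend on $\pi$, the reduction also applies to bounds that combine several masks.

**Theorem 5** (Optimal and Fast-rate Bounds). *For every mask law $\pi$, every $\kappa\ge0$ and every $r\in(0,1]$,*
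$$\tfrac13\Gamma_\pi(\kappa)\le\Phi_\pi(\kappa)\le\Gamma_\pi(3\kappa),\qquad \tfrac r3\,\Gamma_\pi(\kappa/r)\le\Phi_\pi(\kappa,r)\le r\,\Gamma_\pi(9\kappa/r).$$

This determines $\Phi_\pi$ within a factor of 9. It also shows that the optimal fast-rate bound is always a rescaling of the ordinary one:
$$\Phi_\pi(\kappa,r)\asymp r\,\Phi_\pi(\kappa/r).$$
For independent uniform bits, $F_\pi(x^2)\asymp\sum_tx_t^2$, and we recover the familiar rate $\min\{r,\sqrt{r\kappa/N}\}$.

### 4.2 Generalization Bounds with Linear Masks

A mask is *quasi-uniform* (Chan, 2001) if every subvector $S_T$, $T\subseteq[N]$, is uniform on its support. This includes all masks whose coordinates are linear functions, possibly vector-valued, of a uniform vector over a finite field. Write $\mathsf H(T)=H(S_T)$ and
$$M_\pi(\kappa)=\max\big\{\mathbb E|T|/N:\ T\subseteq[N]\text{ is random},\ \mathbb E\,\mathsf H(T)\le\kappa\big\}.$$
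Storing the samples indexed by $T$ costs at most $\mathsf H(T)$. Thus $M_\pi(\kappa)$ is the fraction of the data that can be memorized within budget $\kappa$. For a binary linear code, $\mathsf H(T)/\log2$ is the rank of the generator columns in $T$.

**Theorem 6.** *For every quasi-uniform mask and every $\kappa\ge0$,*
$$\max\Big\{M_\pi(\kappa),\ \tfrac13\min\big\{1,\sqrt{\kappa/N}\big\}\Big\}\le\Phi_\pi(\kappa)\le M_\pi(\kappa)+3\sqrt{2\kappa/N}.$$

Memorization is therefore the only obstruction to the rate of Lemma 1, and it enters with coefficient exactly one. In particular, a family of quasi-uniform masks retains the rate $O(\sqrt{\kappa/N})$ for all $\kappa$ if and only if $\mathsf H(T)=\Omega(|T|^2/N)$ for all $T$. Sufficiency follows from Jensen's inequality, and necessity from taking $\kappa=\mathsf H(T)$.

**Corollary 7.** *Suppose also that $H(S)>0$ and that $\pi$ is invariant under a transitive group of coordinate permutations. Then, for $\kappa\le H(S)$, we have $M_\pi(\kappa)=\kappa/H(S)$ and*
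$$\frac{\kappa}{H(S)}\le\Phi_\pi(\kappa)\le\frac{\kappa}{H(S)}+3\sqrt{\frac{2\kappa}N}.$$

When $\kappa\gg H(S)^2/N$, the worst-case gap is asymptotically the fraction of the mask's entropy that the output reveals. Among transitive binary linear codes of a given length and dimension, minimum distance and higher-order independence affect only constants. Some structural assumption is needed for Theorem 6, as the next example shows.

**Proposition 8.** *Let $N\ge4$ and $S_t=B\oplus E_t$, where $B$ is a fair bit, $E_t\sim\mathrm{Bernoulli}(N^{-1/2})$, and all are independent. Then $M_\pi(2)\le2N^{-1/2}$, whereas $\Phi_\pi(2)\ge N^{-1/4}/5$.*

### 4.3 Generalization Bounds with Samplewise CMI

For interpolating learners with binary losses, the risk equals a samplewise information divided by $\log2$ (Wang and Mao, 2023). With a low-entropy mask, a linear bound holds without interpolation. Let
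$$\iota=\frac1N\sum_tI(W;S_t\mid\tilde Z).$$
Our sharp example uses, as a mask, the parities $\Psi_{ij}=\tilde S_i\oplus S_j$ with which Wen et al. (2025) pair their losses.

**Theorem 9.** *If each $S_t$ is a uniform bit, then*
$$|\mathrm{gen}|\le\min\Big\{\sqrt{2\iota},\ \frac{\iota}{\log2}+2\sqrt{\frac{2H(S)}N}\Big\}.$$
*For the parity mask with $m=n$ and $0<\alpha\le\log2$,*
$$\sup\{|\mathrm{gen}|:\iota\le\alpha\}\asymp\alpha+\min\{\sqrt\alpha,\ n^{-1/2}\}.$$

For parities, the optimal bound has three regimes. It grows as $\sqrt\alpha$ until $\alpha\approx1/n$, stays of order $n^{-1/2}$ until $\alpha\approx n^{-1/2}$, and is linear afterwards. This need not improve the bound for a particular learner, since dependence among the bits can increase $\iota$.

## 5 Applications

We return to meta-learning and the single-step information $I(U,W_1,\dots,W_n;\tilde S,S\mid\tilde Z)$. Let $\Phi^{\rm in}(\kappa)$ and $\Phi^{\rm meta}(\kappa)$ be the suprema of $|\mathrm{gen}_{\rm in}|$ and $|\mathrm{gen}_{\rm meta}|$ when this information is at most $\kappa$.

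### 5.1 Bound for the Within-task Gap

Let $\pi$ be the law of the $N=nm$ selectors $(\tilde S_i,S_{ij})\in\{0,1\}^2$.

**Theorem 10.** *For every law of the bits, $\frac13\Gamma_\pi(\kappa)\le\Phi^{\rm in}(\kappa)\le\Gamma_\pi(3\kappa)$. If $\pi$ is quasi-uniform, Theorem 6 also holds for $\Phi^{\rm in}$. In particular, for the $n+m$ bits of Wen et al. and $\kappa\le(n+m)\log2$,*
$$\max\Big\{\frac{\kappa}{(n+m)\log2},\ \frac13\min\Big\{1,\sqrt{\frac\kappa{nm}}\Big\}\Big\}\le\Phi^{\rm in}(\kappa)\le\frac{\kappa}{(n+m)\log2}+3\sqrt{\frac{2\kappa}{nm}}.$$

The rate $\sqrt{\kappa/(nm)}$ thus survives the sharing of bits precisely when $\kappa=O(n/m+m/n)$. Beyond this range, the fraction of revealed bits dominates.

### 5.2 Bound for the Meta-generalization Gap

**Theorem 11.** *For every joint law of the task and sample bits, with task marginal $\tilde\pi$ on $\{0,1\}^n$,*
$$\tfrac13\Gamma_{\tilde\pi}(\kappa)\le\Phi^{\rm meta}(\kappa)\le3\,\Gamma_{\tilde\pi}(3\kappa).$$

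The sample bits may be independent, shared, copied from the task bits, or constant. None of these choices changes the order of the optimal bound. For independent uniform task bits, that order is $\min\{1,\sqrt{\kappa/n}\}$.

## 6 Conclusion

We have determined, up to universal constants, what joint CMI implies about generalization under every law of the membership variables. Randomized response is always the worst case up to constants. For linear masks, memorization gives the exact leading term. Our results do not cover leave-one-out pools or evaluated CMI, and the constants for general masks are not claimed to be optimal.

## Appendix A. Preparatory Lemmas

**Lemma 12** (Standard facts).

1. *$\mathrm{TV}^2\le\mathrm{Hel}^2\le D$, and all three satisfy data processing.*
2. *For $\pi$ on a finite set, $-\log\mathbb E_\pi e^{-f}=\min_\rho\{D(\rho\Vert\pi)+\mathbb E_\rho f\}$.*
3. *$h_b(\varepsilon)\le2\log2\,\sqrt{\varepsilon(1-\varepsilon)}$ (Topsøe, 2001).*
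4. *If a random set $T$ contains each index with probability $a$, then $\mathbb E\,\mathsf H(T)\ge aH(S)$ (Shearer's inequality; Chung et al., 1986).*

The function $F_\pi$ is coordinatewise nondecreasing and satisfies
$$F_\pi(w)\le\sum_tw_t,\qquad F_\pi(pw)\ge pF_\pi(w)\quad(0\le p\le1).\tag{1}$$
The second inequality is Jensen's inequality for $y\mapsto y^p$.

**Lemma 13** (Polyanskiy and Wu, 2020). *Give the vertices of a finite graph independent fair bits $B_v$. Let $Y$ record the parity of each edge, flipped independently with probability $(1-\beta)/2$. Then $I(B_u\oplus B_v;Y)$ is at most $\log2$ times the probability that $u$ and $v$ are connected when edges are kept independently with probability $\beta^2$.*

## Appendix B. Omitted Proofs [Arbitrary Masks]

### B.1 A Replica Inequality

We use a setting broad enough to include meta-learning. Let $Y_1,\dots,Y_N$ be independent *rows*, independent of a finite-valued $S\sim\pi$. For each value $s$, let $z_t^s$ be a measurable map such that the law $\mu_t$ of $z^s_t(Y_t)$ does not depend on $s$. The output $W$ is computed from the selected values $Z_t=z_t^S(Y_t)$ and independent randomness. Let $d_t(s,s')\in\{0,1\}$ satisfy
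$$d_t(s,s')=1\ \Longrightarrow\ z_t^s(Y_t)\text{ and }z_t^{s'}(Y_t)\text{ are independent}.$$
Define $F$ as in Definition 2, with $d_t$ in place of the indicator. In the ordinary setting, $Y_t=(\tilde Z_{t,a})_a$ and $d_t(s,s')=\mathbf 1\{s_t\ne s'_t\}$.

Write $O=(W,Y)$ and $J=I(W;S\mid Y)$. Let $\rho$ be the law of $S$ given $O$. Draw $S'\sim\rho$, conditionally independently of $S$ given $O$. Finally, let $Q_t$ be the law of $Z_t$ given $(W,Z_{<t})$, and set
$$\omega_t=\mathrm{Hel}^2(Q_t,\mu_t).$$

**Lemma 14.** *We have $\mathbb ED(\rho\Vert\pi)=J$ and*
$$\sum_t\mathbb E[\omega_t\,d_t(S,S')]\le2J.\tag{2}$$
*Consequently, for every $\lambda\ge0$,*
$$\mathbb EF(\lambda\omega)\le(1+2\lambda)J.\tag{3}$$

*Proof.* Given any value of $S$, the vector $Z$ has law $\bigotimes_t\mu_t$. Hence $(W,Z)$, and therefore $\omega$, is independent of $S$. Since $Y$ is also independent of $S$, we have $J=I(S;O)=\mathbb ED(\rho\Vert\pi)$.

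Let $P_t^s$ be the law of $Y_t$ given $(W,Y_{<t},S=s)$, and let $\bar P_t$ be its law given $(W,Y_{<t})$. Since $I(S;W)=0$, the chain rule gives
$$J=\sum_t\mathbb ED(P_t^S\Vert\bar P_t).\tag{4}$$

We compare the laws of $z_t^s(Y_t)$ under two values of the mask.

- Given $S=s$ and $Z_{<t}$, the rows $Y_{<t}$ are independent of $(W,Z_t)$. So under $P_t^s$, the variable $z_t^s(Y_t)$ has law $Q_t$, evaluated at the history selected by $s$.
- Suppose $d_t(s,s')=1$. Given $S=s'$, the variable $z_t^s(Y_t)$ is independent of the collection consisting of $z_t^{s'}(Y_t)$, the other rows, and the learner's randomness. This collection determines $(W,Y_{<t})$. So under $P_t^{s'}$, the variable has law $\mu_t$.

Almost surely, both statements hold for all $s,s'$ in the support of $\rho$. Data processing yields
$$\omega_t\,d_t(S,S')\le\mathrm{Hel}^2(P_t^S,P_t^{S'}).$$

Now condition on $O$. For $s$ in the support of $\rho$, the functions $a_s=\sqrt{dP_t^s/d\bar P_t}$ are fixed elements of $L^2(\bar P_t)$, and $S,S'$ are i.i.d. The mean minimizes expected squared distance, so
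$$\mathbb E\big[\|a_S-a_{S'}\|^2\mid O\big]\le2\,\mathbb E\big[\|a_S-1\|^2\mid O\big]\le2\,\mathbb E\big[D(P_t^S\Vert\bar P_t)\mid O\big].$$
Taking expectations and summing with (4) proves (2).

Because $\omega$ is independent of $S$,
$$\mathbb EF(\lambda\omega)=\mathbb E\Big[-\log\sum_s\pi(s)\,e^{-\lambda\sum_t\omega_td_t(S,s)}\Big].$$
Apply Lemma 12(2) inside the expectation, with the posterior $\rho$ as the trial distribution. The vector $\omega$ is a function of $(S,O)$, and $S'$ has law $\rho$ given $(S,O)$. The expression is therefore at most
$$\mathbb ED(\rho\Vert\pi)+\lambda\sum_t\mathbb E[\omega_td_t(S,S')]\le(1+2\lambda)J.\qquad\blacksquare$$

### B.2 Analysis of Randomized Response

**Lemma 15.** *We have $\mathrm{gen}(\mathrm{RR}(X))\ge\mathbb E\bar X/3$, and $\mathrm{CMI}_\pi(\mathrm{RR}(X))\le\mathbb EF_\pi(X^2)$ for every $\pi$.*

*Proof.* Since $b(Z_t)\ge X_t/\sqrt2$ and $\sum_zb(z)\le N\bar X/\sqrt2$,
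$$\mathrm{gen}=\frac12\,\mathbb E\Big[\frac1N\sum_tb(Z_t)-\frac1K\sum_zb(z)\Big]\ge\frac{1-N/K}{2\sqrt2}\,\mathbb E\bar X\ge\frac{\mathbb E\bar X}3 .$$

The CMI equals $I(\sigma;S\mid\tilde Z,X)$. Fix $\tilde Z$ and $X=x$. Let $b_s$ and $P_s$ be the mean vector and the law of $\sigma$ under mask $s$.

The KL divergence between signs with means $u,v\in[0,1/\sqrt2]$ is at most $(u-v)^2$. Indeed, it vanishes with its first derivative at $u=v$, and its second derivative in $u$ is $1/(1-u^2)\le2$.

If $b_s(z)>b_{s'}(z)$, any index $t$ attaining $b_s(z)$ satisfies $s_t\ne s'_t$ and $(b_s(z)-b_{s'}(z))^2\le x_t^2/2$. Distinct points $z$ give distinct indices. Adding the symmetric case, we obtain
$$D(P_s\Vert P_{s'})\le\sum_tx_t^2\mathbf 1\{s_t\ne s'_t\}.$$
For any distribution $\nu$ on masks, data processing from the pair $(s',\sigma)$ to $\sigma$ gives
$$D\Big(P_s\Big\Vert\sum_{s'}\pi(s')P_{s'}\Big)\le D(\nu\Vert\pi)+\sum_{s'}\nu(s')D(P_s\Vert P_{s'}).$$
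Minimize over $\nu$ using Lemma 12(2), and average over $s\sim\pi$. The conditional information is at most $F_\pi(x^2)$. ∎

### B.3 Proof of Theorem 4

Take $X_t=\mathrm{TV}(Q_t,\mu)$. The law of $X$ is determined by that of $(W,Z)$, so it does not depend on $\pi$. Since $\ell\in[0,1]$,
$$|\mathrm{gen}|=\Big|\frac1N\sum_t\mathbb E\int\ell(W,z)\,(\mu-Q_t)(dz)\Big|\le\mathbb E\bar X.\tag{5}$$
Also $X_t^2\le\omega_t$, so (3) with $\lambda=1$ gives
$$\mathbb EF_\pi(X^2)\le3J.\tag{6}$$
Lemma 15 completes the proof. ∎

### B.4 Proof of Theorem 5

The bounds on $\Phi_\pi(\kappa)$ follow from (5), (6) and Lemma 15.

For the fast-rate lower bound, take $X$ with $\mathbb EF_\pi(X^2)\le\kappa/r$. With probability $r$, run $\mathrm{RR}(X)$. Otherwise output the all-ones sign vector, which has zero loss. The risk is at most $r$ and the gap is at least $r\,\mathbb E\bar X/3$. Conditioning on the coin shows that the CMI is at most $\kappa$.

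For the upper bound, let $p=\int\ell(W,\cdot)\,d\mu$ and $q_t=\int\ell(W,\cdot)\,dQ_t$. Put $X_t=(1-q_t/p)_+$, with $X_t=0$ if $p=0$. Then $\mathrm{gen}\le\mathbb E[p\bar X]$. The reverse triangle inequality in $L^2$, together with $\ell\le1$, gives
$$\sqrt{\omega_t}\ge|\sqrt p-\sqrt{q_t}|\ge\sqrt p\,X_t/2 .$$
By (1) and (3),
$$\mathbb E[pF_\pi(X^2)]\le\mathbb EF_\pi(pX^2)\le\mathbb EF_\pi(4\omega)\le9\kappa .$$
Since $\mathbb Ep=R\le r$, we can define a random vector $X^*$ by
$$\mathbb Ef(X^*)=\mathbb E[pf(X)]/r+(1-R/r)f(0).$$
It satisfies $\mathbb EF_\pi((X^*)^2)\le9\kappa/r$. Hence $\mathrm{gen}\le r\,\mathbb E\overline{X^*}\le r\,\Gamma_\pi(9\kappa/r)$. ∎

## Appendix C. Omitted Proofs [Linear Masks and Samplewise Bounds]

For the upper bounds in this appendix, let $X_t=\mathrm{TV}(Q_t,\mu)$ and $\varepsilon_t=1-\max_a\rho(S_t=a)$. Given $(S,O)$, the probability that $S'_t\ne S_t$ is at least $\varepsilon_t$. So (2) gives $\sum_t\mathbb E[X_t^2\varepsilon_t]\le2J$.

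Suppose that random variables $c_t\in[0,1]$ satisfy $1-c_t\le C\sqrt{\varepsilon_t}$. Then $X_t\le c_t+CX_t\sqrt{\varepsilon_t}$. By (5) and the Cauchy–Schwarz inequality,
$$|\mathrm{gen}|\le\mathbb E\bar X\le\mathbb E\bar c+C\sqrt{2J/N}.\tag{7}$$

### C.1 Proof of Theorem 6

Take $c_t=(1-3\sqrt{\varepsilon_t})_+$. We claim that, for each realization of the posterior,
$$\bar c\le M_\pi\big(D(\rho\Vert\pi)\big).\tag{8}$$

Relabel the coordinates so that $c_1\ge\dots\ge c_N$, and put $\delta_t=\mathsf H([t])-\mathsf H([t-1])$. By quasi-uniformity, every possible prefix of length $t-1$ has exactly $e^{\delta_t}$ possible next symbols. In particular, either $\delta_t=0$ or $\delta_t\ge\log2$, and always $H_\rho(S_t\mid S_{<t})\le\delta_t$.

When $\delta_t\ge\log2$, Fano's inequality and Lemma 12(3) also give
$$H_\rho(S_t\mid S_{<t})\le h_b(\varepsilon_t)+\varepsilon_t\delta_t\le3\delta_t\sqrt{\varepsilon_t}.$$
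Since $\pi$ is uniform on its support,
$$D(\rho\Vert\pi)=\sum_t\big(\delta_t-H_\rho(S_t\mid S_{<t})\big)\ge\sum_t\delta_tc_t=\int_0^1\mathsf H(\{t:c_t>u\})\,du .$$
For uniform $u\in[0,1]$, the set $\{t:c_t>u\}$ has expected size $N\bar c$. This proves (8).

The function $M_\pi$ is concave and nondecreasing, so $\mathbb E\bar c\le M_\pi(J)$. The upper bound follows from (7) with $C=3$.

For the first lower bound, let $\mu$ be uniform on $[0,1]$. Draw $T$ independently, output $W=\{Z_t:t\in T\}$, and use the loss $\mathbf 1\{z\notin W\}$. The gap is $\mathbb E|T|/N$. Given $(\tilde Z,T)$, the output is a function of $S_T$, so the CMI is at most $\mathbb E\,\mathsf H(T)$.

For the second lower bound, apply Lemma 15 and (1) to the constant vector with entries $\min\{1,\sqrt{\kappa/N}\}$. ∎

### C.2 Proof of Corollary 7

Apply Lemma 12(4) to the image of a fixed set $T$ under a uniform element of the group. This gives $\mathsf H(T)\ge|T|H(S)/N$, so $M_\pi(\kappa)\le\kappa/H(S)$. Equality is attained by taking $T=[N]$ with probability $\kappa/H(S)$ and $T=\emptyset$ otherwise. ∎

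### C.3 Proof of Proposition 8

Conditioning on $B$ gives $\mathsf H(T)\ge|T|\,h_b(N^{-1/2})\ge|T|N^{-1/2}$, which bounds $M_\pi(2)$.

In the inner expectation defining $F_\pi$, keep only the event that the independent copy has the same bit $B$. This event has probability $1/2$. For a constant vector with entries $x$, Jensen's inequality then gives
$$F_\pi(x^2,\dots,x^2)\le\log2+2\sqrt N\,x^2 .$$
Choose $x^2=1/(2\sqrt N)$ and apply Lemma 15. ∎

### C.4 Proof of Theorem 9

Take $c_t=1-h_b(\varepsilon_t)/\log2$. Then $\mathbb E\bar c=\iota/\log2$ and $1-c_t\le2\sqrt{\varepsilon_t}$. Since $J\le H(S)$, inequality (7) gives the linear bound.

The square-root bound is the standard samplewise argument. We have
$$\mathrm{gen}=\frac1N\sum_t\mathbb E\big[(-1)^{S_t}\big(\ell(W,\tilde Z_{t,1})-\ell(W,\tilde Z_{t,0})\big)\big].$$
Conditioning on $O$ and using Pinsker's and Jensen's inequalities yields $|\mathrm{gen}|\le\frac1N\sum_t\mathbb E[1-2\varepsilon_t]\le\sqrt{2\iota}$.

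For the parity mask, $N=n^2$ and $H(S)=(2n-1)\log2$, which gives the stated upper order. Memorizing the whole sample with probability $\alpha/\log2$ gives $\iota\le\alpha$ and gap $\alpha/\log2$.

For the remaining lower bound, run randomized response with constant entries $x=\min\{\sqrt\alpha,n^{-1/2}\}$, and put $\beta=x/\sqrt2$. Its gap is at least $x/3$.

Condition on a supersample with distinct entries. Given the mask, the pairs of output signs at different indices are independent. Within a pair, the signs agree with probability $1/2$, and their common value then carries no information. Otherwise, the positive sign marks the selected entry with probability $(1+\beta)/2$. The output can therefore be simulated from the observation in Lemma 13 on the graph $K_{n,n}$.

At most $n^{k-1}$ paths of length $k$ join two given vertices. Since $n\beta^2\le1/2$, their connection probability is at most
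$$\sum_{k\ge1}n^{k-1}\beta^{2k}\le2\beta^2\le\alpha .$$
Thus $\iota\le(\alpha+\Pr[\tilde Z\text{ has a repeated entry}])\log2$. This is at most $\alpha$ for sufficiently large $K$. ∎

## Appendix D. Omitted Proofs [Meta-learning Bounds]

Write $V=(U,W_1,\dots,W_n)$. Given $\tilde Z$, the mask and $V$ are jointly independent of the latent variables that generated $\tilde Z$. Adding these variables to the conditioning therefore leaves the CMI unchanged.

### D.1 Proof of Theorem 10

Represent $\tilde Z^{i,a}_{j,b}=\psi(\tau_{i,a},\xi^{i,a}_{j,b})$, where $\psi$ is measurable and the $\xi$'s are independent uniform variables on $[0,1]$. Apply Lemma 14 with output $V$ and the following rows.

- An initial row contains all $2n$ tasks. Its selected value is $(\tau_1,\dots,\tau_n)$, and its function $d$ is zero.
- Row $(i,j)$ contains the four variables $\xi^{i,a}_{j,b}$. Its selector is $(\tilde S_i,S_{ij})$, and $d_{ij}$ indicates that two selectors differ.

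The conditioning in $Q_{ij}$ includes $V$ and $\tau_i$. It therefore fixes the function $\xi\mapsto\ell(U,W_i,\psi(\tau_i,\xi))$, whose uniform mean is $L_{\tau_i}(U,W_i)$. With $X_{ij}=\mathrm{TV}(Q_{ij},\mathrm{Unif}[0,1])$, we obtain $|\mathrm{gen}_{\rm in}|\le\mathbb E\bar X$. Inequalities (6), (7) and (8) bound $\mathbb E\bar X$ using only Lemma 14 and the mask law, so the upper bounds follow.

For the lower bounds, take an environment with a single task and a trivial base learner. This embeds every ordinary learning problem with mask $\pi$.

Finally, the selectors $(\tilde S_i,S_j)$ are linear in $n+m$ uniform bits and determine those bits. Their law is invariant under permutations of tasks and of sample indices. Corollary 7 applies with entropy $(n+m)\log2$. ∎

### D.2 Proof of Theorem 11

Let row $i$ contain both tasks of pair $i$ and all their samples. Its selected value $(\tau_i,T_i)$ has the law $\mu$ of a task with $m$ samples, whatever the mask. Values selected from different tasks of the pair are independent. Lemma 14 thus applies with $d_i=\mathbf 1\{\tilde s_i\ne\tilde s'_i\}$, for which $F=F_{\tilde\pi}$. With $X_i=\mathrm{TV}(Q_i,\mu)$, it gives $\mathbb E\bar X\le\Gamma_{\tilde\pi}(3\kappa)$.

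For a task $\tau$ and a dataset $T=(z_1,\dots,z_m)$, define
$$f_i(V;\tau,T)=\frac1m\sum_j\ell(U,W_i,z_j)-L_\tau(U,W_i)+\mathbb E_{W\mid U,T}L_\tau(U,W)\in[-1,2].$$
For a fresh pair $(\tau,T)\sim\mu$, the first two terms cancel in expectation, leaving the expected population meta-risk. For the selected pair $(\tau_i,T_i)$, the last two terms cancel in expectation, leaving the expected training loss on task $i$. Since $f_i$ takes values in an interval of length 3,
$$|\mathrm{gen}_{\rm meta}|\le3\,\mathbb E\bar X\le3\,\Gamma_{\tilde\pi}(3\kappa).$$

For the lower bound, let each task be a point mass at a uniform element of $[K]$. The meta-learner runs $\mathrm{RR}(X)$ on the $n$ observed points, and the base learner is trivial. The output depends on the mask only through $\tilde S$, so Lemma 15 applies with mask law $\tilde\pi$. ∎
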